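# Empirical Risk of the Stochastic Dominance-based Rough Set Model under Arbitrary Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic version of the Dominance-based Rough Set Approach (DRSA) assigns to each training object an interval of classes, called the stochastic decision. Kotłowski, Dembczyński, Greco and Słowiński proved that this decision minimizes a particular sum of losses among all monotone interval functions. Later work extended the optimality to mixtures of quantile losses. In this paper, we determine the worst-case behaviour of the same decision on the training set under any other loss, for every threshold $\alpha=1-\beta\in(\frac12,1)$. For every nonnegative interval loss on $K$ classes, the worst-case ratio of its empirical risk to the minimal one is the value of an explicit linear program. We then strengthen the original theorem to a sharp inequality between whole distributions of losses. It gives the exact ratio $\beta^{-|p-1|}$ for the $p$-th powers of the losses, $p\ge0$. It also gives the factor $1/\beta$ for all symmetric norms at once, which no other rule can improve. For each end of the interval, we find the ratio in closed form for every nonnegative loss matrix. Finally, we show that the underlying probability estimates minimize the multi-class negative log-likelihood among stochastically monotone models up to a worst-case factor of exact order $\ln K$.

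**Keywords:** Dominance-based Rough Set Approach, Ordinal Classification, Monotonicity Constraints, Isotonic Regression, Empirical Risk Minimization, Maximum Likelihood Estimation.

## 1 Introduction

In *ordinal classification with monotonicity constraints*, a training set consists of objects $X=\{x_1,\ldots,x_n\}$, described by ordered attributes, and of their classes $y_1,\ldots,y_n$. The classes are coded by a set $Y$ of $K$ real numbers, usually $Y=\{1,\ldots,K\}$. We write $x_i\succeq x_j$ if $x_i$ is at least as good as $x_j$ on every attribute. One then expects $y_i\ge y_j$, but real data often violate this. The *Dominance-based Rough Set Approach* (DRSA) [6] describes such inconsistencies by assigning intervals of classes to objects.

Kotłowski, Dembczyński, Greco and Słowiński [10] introduced a stochastic model of DRSA. They estimate the probabilities of class unions by isotonic regression and cut the estimates at a threshold $\alpha=1-\beta$. This gives each object an interval $[l_i,u_i]$, the *stochastic decision*. Their main result [10, Theorem 8] concerns the loss

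$$L_\beta(y,l,u)=\beta(u-l)+(y-u)_++(l-y)_+,\tag{1}$$

where $e_+=\max\{e,0\}$. Let $\ell_i$ be the loss of the stochastic decision on object $x_i$, and let $\ell_i'$ be the loss of any other monotone interval function. The theorem says that

$$\sum_{i=1}^n\ell_i\le\sum_{i=1}^n\ell_i'.\tag{2}$$

Kotłowski and Słowiński [11] related classifiers based on these estimates to direct risk minimization. The most general optimality results we know are due to Jordan, Mühlemann and Ziegel [9] and to Henzi, Ziegel and Gneiting [7]. They show that, on any partial order, the thresholded estimates are optimal for all mixtures of elementary quantile losses. Exact optimality cannot be expected to extend further: under regularity conditions, these are essentially the only losses consistent for a pair of quantiles [5]. The results therefore give no guarantee for the number of reassigned objects, the squared error, the largest loss, or truncated losses. Such criteria have been handled by solving a separate problem for each of them (see, e.g., [13]).

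In this paper, we show that the stochastic decision has sharp guarantees for these criteria too. Our main result (Theorem 3) states that for all $s,t\ge0$

$$\sum_{i=1}^n\min\{(\ell_i-s)_+,\ \beta t\}\ \le\ \sum_{i=1}^n\min\{(\ell_i'-\beta s)_+,\ t\}.\tag{3}$$

Inequality (2) is the case of $s=0$ and large $t$. The other cases compare the distributions of the losses rather than their sums.

The closest earlier approximation results we know involve no order constraints. Feigenbaum, Sethuraman and Ye [3] showed that the median of a set of numbers minimizes the $L_p$-norm of the deviations, $p\ge1$, up to the factor $2^{1-1/p}$. This corresponds to a single *granule*, i.e. a set of objects with identical attribute values. Brown and Lucier [2] showed that best $L_1$ approximations from finite-dimensional spaces are near best for $p<1$. The aim of approximating all norms with one solution appears in [1].

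Section 2 recalls the model. In section 3 we characterize the worst-case ratio for every interval loss, and in section 4 we prove (3) and its consequences. Section 5 gives a closed formula for single-class decisions. Section 6 treats the multi-class likelihood, which was set aside in [10, Section 10]. As in [10], all statements concern the training set. They need no assumption on how the data were generated.

## 2 Stochastic decisions

A function $q\colon X\to\mathbb R$, with values $q_i$, is *isotonic* if $x_i\succeq x_j$ implies $q_i\ge q_j$. We use only that $\succeq$ is reflexive and transitive. A *monotone interval function* $[f,g]$ is a pair of isotonic functions with $f\le g$. We write $I(\cdot)$ for the indicator, $e_-=(-e)_+$, and

$$\rho_\lambda(e)=e_+-\lambda e,\qquad 0<\lambda<1.$$

The *isotonic regression* of a vector is its least squares projection onto the polyhedral cone of isotonic functions. We need the following known facts ([14]; [10, Theorems 3 and 4, Lemma 5]).

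* On each of its level sets, the isotonic regression equals the average of the data.
* It preserves pointwise inequalities between data vectors and commutes with increasing affine maps.
* If $\hat p$ is the isotonic regression of $z\in\{0,1\}^n$, then both $I(\hat p\ge\lambda)$ and $I(\hat p>\lambda)$ minimize $\sum_i\rho_\lambda(z_i-d_i)$ over isotonic $d\in\{0,1\}^n$.

For $k\in Y$, let $\hat p^k$ be the isotonic regression of $I(y\ge k)$. It is nonincreasing in $k$. We put

$$q_i^\lambda=\max\{k\in Y\colon\hat p_i^k\ge\lambda\},\qquad \tilde q_i^\lambda=\max\{k\in Y\colon\hat p_i^k>\lambda\}.\tag{4}$$

Throughout the paper, $\frac12<\alpha<1$ and $\beta=1-\alpha$. The stochastic decision of [10] is $[l,u]=[q^\alpha,\tilde q^\beta]$. The classes it selects do not depend on their numerical coding.

We call an isotonic $q$ *$\lambda$-optimal* if it minimizes $\sum_i\rho_\lambda(y_i-q_i)$ among all real isotonic functions. Since

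$$\rho_\lambda(y-q)=\int_{\mathbb R}\rho_\lambda\big(I(y\ge\kappa)-I(q\ge\kappa)\big)\,d\kappa,$$

the third fact shows that both functions in (4) are $\lambda$-optimal. The identity $L_\beta(y,l,u)=\rho_\alpha(y-l)+\rho_\beta(y-u)$ then gives (2). We will use optimality through the usual first-order condition.

**Lemma 1** *Let $q$ be $\lambda$-optimal and let $H\colon X\to\mathbb R$ be isotonic on each level set of $q$. Then there are $a_i\in\{I(y_i>q_i),I(y_i\ge q_i)\}$ such that $\sum_i(a_i-\lambda)H_i\le0$.*

**Proof.** If $x_i\succeq x_j$, then either $q_i>q_j$, or $q_i=q_j$ and $H_i\ge H_j$. Hence $q+\eta H$ is isotonic for small $\eta>0$. For small $\eta$, the numbers $a_i=I(y_i>q_i+\eta H_i)$ have the required form. Replacing $q$ by $q+\eta H$ changes the objective by $-\eta\sum_i(a_i-\lambda)H_i$, and this change is nonnegative. ■

We call $(a,b)$ *admissible* for $(y,l,u)$ if

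$$a\in\{I(y>u),I(y\ge u)\},\qquad b\in\{I(y<l),I(y\le l)\}.$$

Suppose $H$ is isotonic on the level sets of $u$, and $-H'$ is isotonic on the level sets of $l$. Apply Lemma 1 to $(u,H)$ and to $(l,-H')$, and in the second case write the coefficients as $1-b_i$. We obtain admissible pairs $(a_i,b_i)$ with

$$\sum_{i=1}^n\big((a_i-\beta)H_i+(b_i-\beta)H_i'\big)\le0.\tag{5}$$

## 3 Worst-case ratio for an arbitrary interval loss

Fix $Y$ and let $L(y,l,u)\ge0$ be any loss function. We define $C(L)$ as the least $c\ge1$ such that

$$\sum_iL(y_i,l_i,u_i)\le c\sum_iL(y_i,f_i,g_i)$$

for every training set with classes in $Y$ and every $Y$-valued monotone interval function $[f,g]$. If there is no such $c$, then $C(L)=\infty$. The definition ranges over all numbers of objects and attributes, but we now show that it reduces to a finite problem.

Let $Z$ be the set of quadruples $z=(l,u,f,g)\in Y^4$ with $l\le u$ and $f\le g$, ordered coordinatewise. A *certificate* for $\Phi\colon Y\times Z\to\mathbb R$ is a pair $H,H'\colon Z\to\mathbb R$ with the following properties. The function $H$ is isotonic on each set $\{u=\text{const}\}$, the function $-H'$ is isotonic on each set $\{l=\text{const}\}$, and

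$$\Phi(y,z)\le(a-\beta)H(z)+(b-\beta)H'(z)\tag{6}$$

for all $y$, all $z$ and all admissible $(a,b)$.

**Theorem 2** *The inequality $\sum_i\Phi(y_i,l_i,u_i,f_i,g_i)\le0$ holds for every training set with classes in $Y$ and every $Y$-valued monotone interval function $[f,g]$ if and only if $\Phi$ has a certificate. In particular, $C(L)$ is the least $c\ge1$ for which $L(y,l,u)-cL(y,f,g)$ has a certificate.*

**Proof.** The map $x_i\mapsto(l_i,u_i,f_i,g_i)$ preserves the order, so sufficiency follows from (5) and (6).

For necessity, let $\mathcal C$ be the set of functions that have a certificate. It is a projection of a polyhedral cone, hence a closed convex cone, and it contains all nonpositive functions. Suppose $\Phi\notin\mathcal C$. By separation, there are weights $\mu(y,z)\ge0$ such that $\sum\mu\Phi>0$ and $\sum\mu\Psi\le0$ for all $\Psi\in\mathcal C$. We regard $\mu$ as a weighted training set with attribute vectors $z$ and classes $y$.

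Let $q\colon Z\to\mathbb R$ be isotonic. For admissible $a$ we have $\rho_\beta(y-u)=(a-\beta)(y-u)$ and $\rho_\beta(y-q)\ge(a-\beta)(y-q)$. Thus $\rho_\beta(y-u)-\rho_\beta(y-q(z))$ has the certificate $(q-u,0)$, and so the coordinate $u$ is $\beta$-optimal for the weights $\mu$. In the same way, the certificate $(0,l-q)$ shows that the coordinate $l$ is $\alpha$-optimal.

It remains to make these optima unique and the weights integer. For each $z$, add a weight $\eta>0$ at $(l,z)$ and at $(u,z)$. Put $\gamma=\min\{2\beta,1-2\beta\}>0$. The function $v\mapsto\rho_\beta(l-v)+\rho_\beta(u-v)$ exceeds its value at $u$ by at least $\gamma|v-u|$. Therefore every isotonic $q$ is now worse than $u$ by at least $\eta\gamma\sum_z|q(z)-u|$. The same holds for $l$ and $\rho_\alpha$.

Since $\rho_\lambda$ is 1-Lipschitz, both optima stay unique if each weight is increased by less than $\eta\gamma/K$. In this way we make all weights positive and rational, and then we scale them to integers. This gives a training set with four attributes. By uniqueness, its stochastic decision consists of the coordinates $l,u$. The coordinates $f,g$ form a monotone interval function, and for small $\eta$ the sum of $\Phi$ is positive. ■

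Thus $C(L)$ is the value of a linear program in the $O(K^4)$ variables $c,H,H'$, which is infeasible exactly when $C(L)=\infty$. Obtaining a worst-case ratio from a linear program is in the spirit of the factor-revealing programs of [8]. Inequality (2) corresponds to the certificate $H=g-u$, $H'=l-f$. In the next section we construct a nonlinear one.

## 4 Distribution of losses

For a monotone interval function $[f,g]$, not necessarily $Y$-valued, we write as before $\ell_i=L_\beta(y_i,l_i,u_i)$ and $\ell_i'=L_\beta(y_i,f_i,g_i)$.

**Theorem 3** *Let $[l,u]$ be the stochastic decision with threshold $\alpha=1-\beta\in(\frac12,1)$. For every training set, every monotone interval function $[f,g]$ and all $s,t\ge0$,*

$$\sum_{i=1}^n\min\{(\ell_i-s)_+,\ \beta t\}\ \le\ \sum_{i=1}^n\min\{(\ell_i'-\beta s)_+,\ t\}.$$

**Proof.** We first reduce to the case $g-f\ge s$. Replace $f$ and $g$ by the isotonic functions

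$$\min\{f,(f+g-s)/2\},\qquad\max\{g,(f+g+s)/2\}.$$

Intervals of width at least $s$ do not change. An interval of width $W<s$ is extended by $(s-W)/2$ on both sides. If $D$ was its distance from $y_i$, then $(\ell_i'-\beta s)_+$ changes from $(D-\beta(s-W))_+$ to $(D-(s-W)/2)_+$, so it does not increase. We may therefore assume that $d=g-f-s\ge0$. Dropping the index $i$, we then have

$$(\ell'-\beta s)_+=\beta d+(y-g)_++(f-y)_+.\tag{7}$$

We now define $H$ and $H'$. Put

$$w=u-l,\quad h=g-u,\quad h'=l-f,\quad\bar w=\min\{w,t\},\quad r=\beta(t-\bar w).$$

These quantities satisfy

$$w+h+h'-s=d,\qquad 0\le r\le\beta t,\qquad\bar w+2r\le t.\tag{8}$$

Let $[v]_A^B$ denote the point of $[A,B]$ nearest to $v$. The function $\sigma(v)=v-[v]_0^s$ is nondecreasing, and $\sigma(v)\le v$. We set

$$H=[\sigma(h)]_{r-t}^{\,r},\qquad H'=[\sigma(h')]_{r-t}^{\,r}.\tag{9}$$

On a level set of $u$, both $h$ and $r$ are isotonic, hence so is $H$. On a level set of $l$, both $-h'$ and $-r$ are isotonic, hence so is $-H'$. Thus (5) applies.

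Define $E(v)=\min\{(\beta w+v-s)_+,\beta t\}$, which is nondecreasing and 1-Lipschitz. An object contributes $E(\delta)$ to the left-hand side of the theorem, where $\delta$ is the distance from $y$ to $[l,u]$. Put

$$G=E(\delta)+\beta(H+H')-aH-bH'.$$

By (5) and (7), it is enough to show that for all admissible $(a,b)$

$$G\le t\qquad\text{and}\qquad G\le\beta d+(y-g)_++(f-y)_+.\tag{10}$$

If $a=b=1$, then $l=y=u$, so $h+h'\ge0$ by (8). One of $H,H'$ is then nonnegative. Changing its coefficient from 1 to 0 is admissible and does not decrease $G$. So we may assume that one coefficient is zero, and by the symmetry between the two ends we take $b=0$. Two cases remain: $a=0$ with $\delta=0$, and $a=1$ with $\delta=y-u\ge0$.

Consider the first inequality in (10). For $a=0$ we have $G\le\beta t+2\beta r\le t$. For $a=1$ we have

$$G\le\beta t-\alpha H+\beta H'\le\beta t+\alpha(t-r)+\beta r\le t.$$

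For the second inequality, let $e=E([h]_0^s)$. Then

$$E(0)\le e\le E(s)=\beta\bar w,\qquad E(h_+)=e+H_+.\tag{11}$$

The last equality is clear for $h\le s$, where $H_+=0$. For $h>s$, both of its sides equal $\beta\bar w+\min\{h-s,r\}$. We claim that

$$e+\beta(H+H')\le\beta d.\tag{12}$$

If $H=r-t$ or $H'=r-t$, the left-hand side is at most $\beta(\bar w+2r-t)\le0$. Otherwise $H\le\sigma(h)$ and $H'\le\sigma(h')$, and we distinguish three cases:

1. $e>0$. Since $[h]_0^s-s\le0$, we have $e\le\beta w+[h]_0^s-s\le\beta(w+[h]_0^s-s)$. The left-hand side of (12) is therefore at most $\beta(w+h+h'-s)=\beta d$.
2. $e=0$ and $h,h'\le s$. Then $\sigma(h)+\sigma(h')\le0\le d$.
3. $e=0$ and $\max\{h,h'\}>s$. Then $\sigma(h)+\sigma(h')\le h+h'-s=d-w\le d$.

This proves (12). For $a=0$, (11) and (12) give $G\le\beta d$. For $a=1$, we use $H_-\le h_-$, which follows from (9). Together with (11) and $\delta\ge0$ it yields

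$$E(\delta)-H\le E(h_+)+(\delta-h_+)_+-H\le e+(\delta-h_+)_++h_-=e+(\delta-h)_+.$$

Since $\delta-h=y-g$, (12) gives $G\le\beta d+(y-g)_+$. Hence (10) holds in both cases. ■

Taking $t>0$ sufficiently small in Theorem 3, we obtain a comparison of tails:

$$|\{i\colon\ell_i>s\}|\le\frac1\beta\,|\{i\colon\ell_i'>\beta s\}|\qquad\forall s\ge0.\tag{13}$$

For $s=0$, the left-hand side counts the objects whose stochastic decision is not the single class $y_i$. Their number is thus at most $1/\beta$ times the least number of objects that must be reassigned to make the data consistent.

We next consider transformed losses. Let $\psi\colon[0,\infty)\to[0,\infty)$ be nondecreasing and vanish exactly at $0$. Let $C_\psi$ be the supremum of $C(\psi\circ L_\beta)$ over all finite sets of codes $Y$.

**Theorem 4** *The ratio $C_\psi$ is finite if and only if $\sup_{v>0}\psi(2v)/\psi(v)<\infty$. Moreover,*

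$$C_\psi=\sup_{v>0}\frac{\beta\psi(v)}{\psi(\beta v)}\ \text{ for convex }\psi,\qquad C_\psi=\sup_{v>0}\frac{\psi(\beta v)}{\beta\psi(v)}\ \text{ for concave }\psi.\tag{14}$$

*For $p\ge0$, with the convention $0^0=0$, we have $C(L_\beta^p)=\beta^{-|p-1|}$ for every $Y$ with $K\ge2$.*

**Proof.** On any finite set of arguments, $\psi$ coincides with a nonnegative combination of the functions $I(v>s)$, $s\ge0$. By (13),

$$\sum_i\psi(\ell_i)\le\beta^{-1}\sum_i\psi(\ell_i'/\beta).\tag{15}$$

By linear interpolation, a convex $\psi$ coincides on a finite set with a nonnegative combination of the functions $(v-s)_+$. A concave $\psi$ coincides with a nonnegative combination of the functions $\min\{v,\beta t\}$. Theorem 3, with large $t$ in the first case and with $s=0$ in the second, gives respectively

$$\sum_i\psi(\ell_i)\le\beta\sum_i\psi(\ell_i'/\beta),\qquad\sum_i\psi(\ell_i)\le\beta^{-1}\sum_i\psi(\beta\ell_i').$$

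These imply the upper bounds in (14).

For the lower bounds, take one granule with two classes, coded $0$ and $v$. Let $\pi$ be the fraction of objects in class $v$. The interval $[0,0]$ has average transformed loss $\pi\psi(v)$, and the interval $[0,v]$ has $\psi(\beta v)$. The stochastic decision is $[0,0]$ for $\pi<\beta$ and $[0,v]$ for $\beta<\pi<\alpha$. Letting $\pi\to\beta$ from either side shows that both suprema in (14) are lower bounds on $C_\psi$, for every $\psi$.

Together with (15), this shows that $C_\psi$ is finite exactly when $\psi(v)/\psi(\beta v)$ is bounded, which is equivalent to the stated condition. For powers, the quotients in (14) do not depend on $v$, so any two codes suffice. ■

The losses can also be aggregated by a *symmetric norm*, i.e. a norm invariant under permutations and sign changes of coordinates. Examples are the largest loss and the sum of the $j$ largest losses.

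**Theorem 5** *For every monotone interval function and every symmetric norm, $\|\ell\|\le\beta^{-1}\|\ell'\|$. No rule that assigns a monotone interval function to each training set achieves a smaller factor for all symmetric norms at once.*

**Proof.** Theorem 3 with large $t$ gives $\sum_i(\ell_i-s)_+\le\sum_i(\ell_i'/\beta-s)_+$ for all $s\ge0$. This means that $\ell$ is weakly majorized by $\ell'/\beta$. On nonnegative vectors, symmetric norms are monotone with respect to weak majorization [12].

Now suppose a rule achieves a factor $c$. Take one granule with $N$ objects of class $0$ and one object of class $1$, and let the rule return $[f,g]$. The interval $[0,0]$ has total loss $1$, and $L_\beta(0,f,g)\ge\beta g$. Hence $N\beta g\le c$, and the last object has loss at least $1-c/(N\beta)$. The largest loss of the interval $[0,1]$ is $\beta$. Therefore $c\beta\ge1-c/(N\beta)$, and $N\to\infty$ gives $c\ge1/\beta$. ■

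## 5 Single-class decisions

Each function in (4), and in particular each end of the stochastic decision, is a monotone classifier. For these classifiers the worst-case ratio has a closed form. The proof charges losses to pairs of objects, much as matchings of inconsistent pairs are used in monotonicity testing [4].

**Lemma 6** *Let $q$ be $\lambda$-optimal and $\theta\in\mathbb R^n$. Suppose that $\lambda\theta_i+(1-\lambda)\theta_j\le0$ whenever*

$$x_j\succeq x_i\quad\text{and}\quad y_j\le q_j=q_i\le y_i,\tag{16}$$

*including the case $i=j$. Then $\sum_i\theta_i\le0$.*

**Proof.** Let $M=\max_i|\theta_i|/\lambda$ and define

$$H_j=\max\Big(\{-M\}\cup\Big\{\frac{\theta_i}{1-\lambda}\colon x_j\succeq x_i,\ q_j=q_i\le y_i\Big\}\Big).$$

By transitivity, $H$ is isotonic on the level sets of $q$. If $y_j\ge q_j$, taking $i=j$ gives $\theta_j\le(1-\lambda)H_j$. If $y_j\le q_j$, the assumption and the choice of $M$ give $\theta_j\le-\lambda H_j$. Thus $\theta_j\le(a_j-\lambda)H_j$ for the numbers $a_j$ of Lemma 1, and the claim follows by summation. ■

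**Theorem 7** *Let $L\colon Y\times Y\to[0,\infty)$ be arbitrary, let $0<\lambda<1$, and let $q$ be either function in (4). The least $c\ge1$ such that $\sum_iL(y_i,q_i)\le c\sum_iL(y_i,f_i)$ for all training sets and all isotonic $f\colon X\to Y$ is*

$$\max_{y^-\le k\le y^+,\ \ k_1\le k_2}\ \frac{\lambda L(y^+,k)+(1-\lambda)L(y^-,k)}{\lambda L(y^+,k_1)+(1-\lambda)L(y^-,k_2)}.\tag{17}$$

*Here all five variables range over $Y$, $0/0=1$, and an infinite value means that no such $c$ exists.*

**Proof.** Suppose (17) has a finite value $c$, and put $\theta_i=L(y_i,q_i)-cL(y_i,f_i)$. For a pair (16) we have $f_i\le f_j$, so the assumption of Lemma 6 holds. This proves the inequality.

Conversely, fix $y^-\le k\le y^+$, $k_1\le k_2$ and an integer $M\ge1/(1-\lambda)$. Take two granules, one dominating the other. The lower one contains $N_1=\lfloor\lambda N\rfloor$ objects of class $y^+$ and $M$ objects of class $k$. The upper one contains $N-N_1$ objects of class $y^-$.

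For every $k'$, the average of $I(y\ge k')$ on the lower granule is at least its average on the upper one, so $\hat p^{k'}$ is constant. We have

$$\hat p^k\ge\frac{N_1+M}{N+M}>\lambda,\qquad\hat p^{k'}\le\frac{N_1}{N+M}<\lambda\quad\text{for }k'>k.$$

Hence $q\equiv k$. Let $f=k_1$ on the lower granule and $f=k_2$ on the upper one. As $N\to\infty$, the two risks divided by $N$ tend to the numerator and the denominator in (17). ■

For example, let $\lambda=\frac12$, $Y=\{1,\ldots,K\}$ with $K\ge3$, and $L(y,k)=|y-k|^p$. The two deviations in the numerator of (17) add up to $y^+-y^-$, while those in the denominator add up to at least this much. So the ratio is at most $2^{|p-1|}$, with equality for $y^-=1$, $y^+=3$. The same classifier $q^{1/2}$ is therefore optimal for the absolute error and within a factor of 2 of the optimum for both the 0-1 loss and the squared error.

## 6 Multi-class likelihood

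Let $Y=\{1,\ldots,K\}$. A *monotone model* $P$ assigns to each object a distribution $P_i$ on $Y$ such that $P_i(y\ge k)$ is isotonic for every $k$. Its negative log-likelihood is

$$\Lambda(P)=-\sum_i\ln P_i(y_i).$$

In [10], the minimization of $\Lambda$ is replaced by $K-1$ binary problems. They produce the monotone model $\hat P_i(k)=\hat p_i^k-\hat p_i^{k+1}$, where $\hat p^{K+1}=0$. Lemma 6 allows us to determine the cost of this replacement.

**Theorem 8** *For every training set and every monotone model $P$,*

$$\Lambda(\hat P)\le(31+12\ln K)\,\Lambda(P).$$

*For every $K$ divisible by 3, there is a training set with one attribute and a monotone model $P$ such that $\Lambda(\hat P)\ge\frac{\ln K}{3\ln3}\Lambda(P)>0$.*

**Proof.** Write $\pi_i=P_i(y_i)$ and $\Lambda=\Lambda(P)$, which we may assume finite. If $x_j\succeq x_i$ and $y_j<y_i$, then

$$\pi_i\le P_i(y\ge y_i)\le P_j(y\ge y_i)\le1-\pi_j.\tag{18}$$

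We first bound the one-sided likelihoods. For $\lambda\in(0,1)$, take $q=q^\lambda$ and

$$\theta_i=I(y_i>q_i)-I(\pi_i\le\sqrt\lambda)-\frac\lambda{1-\lambda}I(1-\pi_i>\sqrt\lambda).$$

For a pair (16) we have $\theta_j\le0$ and $\theta_i\le1$. If $\theta_i>0$, then $y_i>y_j$ and $\pi_i>\sqrt\lambda$, so (18) gives $\theta_j\le-\lambda/(1-\lambda)$. Lemma 6 therefore yields $\sum_i\theta_i\le0$.

The condition $y_i>q_i$ is equivalent to $\hat p_i^{y_i}<\lambda$. Integrating over $(0,1)$ with respect to $d\lambda/\lambda$, we get

$$-\sum_i\ln\hat p_i^{y_i}\le-\sum_i\big(2\ln\pi_i+\ln(\pi_i(2-\pi_i))\big)\le3\Lambda.$$

Reversing the orders of objects and classes gives the same bound for $-\sum_i\ln(1-\hat p_i^{y_i+1})$. Hence the numbers $c_i=-\ln\hat p_i^{y_i}-\ln(1-\hat p_i^{y_i+1})$ satisfy

$$\sum_ic_i\le6\Lambda,\qquad1-\hat P_i(y_i)\le c_i.\tag{19}$$

We now pass to single classes. Fix $k$, and for $\tau\in[0,1]$ let $v^\tau=I(y>k)+\tau I(y=k)$. Its isotonic regression $\hat v^\tau$ runs from $\hat p^{k+1}$ to $\hat p^k$. As a projection onto a polyhedral cone, it is continuous and piecewise linear in $\tau$. Its partition into level sets is thus locally constant, except at finitely many $\tau$.

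In the level set containing $x_i$, let $\nu_i^-,\nu_i,\nu_i^+$ be the fractions of objects with class below, equal to and above $k$. Then $\hat v_i^\tau=\nu_i^++\tau\nu_i$, so

$$\hat P_i(k)=\int_0^1\nu_i\,d\tau.\tag{20}$$

Since $\tau I(y\ge k)\le v^\tau\le\tau+(1-\tau)I(y>k)$, we also have

$$\nu_i^++\nu_i\ge\hat v_i^\tau\ge\tau\hat p_i^k,\qquad\nu_i^-+\nu_i\ge1-\hat v_i^\tau\ge(1-\tau)(1-\hat p_i^{k+1}).$$

Suppose $y_i=k$, so that $\nu_i>0$, and put $\xi_i=\nu_i^+\nu_i^-/\nu_i$. The three fractions add up to 1, hence $(\nu_i^++\nu_i)(\nu_i^-+\nu_i)=\nu_i(1+\xi_i)$. It follows that

$$-\ln\nu_i\le c_i-\ln(\tau(1-\tau))+\ln(1+\xi_i).$$

Using $\ln(1+\xi)\le\ln K+\xi/K$ and Jensen's inequality in (20), we obtain

$$-\ln\hat P_i(y_i)\le c_i+2+\ln K+\frac1K\int_0^1\xi_i\,d\tau.\tag{21}$$

To bound the last term, notice that the variance of $v^\tau$ within a level set is at least $\nu^+\nu^-$. Moreover, the function $P_i(y>k)+\tau P_i(k)$ is isotonic and differs from $v_i^\tau$ by at most $1-\pi_i$. By the least squares property of $\hat v^\tau$,

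$$\sum_{i\colon y_i=k}\xi_i\le\sum_{i=1}^n(v_i^\tau-\hat v_i^\tau)^2\le\sum_{i=1}^n(1-\pi_i)^2\le\Lambda.\tag{22}$$

If $c_i\le\frac12$, then (19) gives $-\ln\hat P_i(y_i)\le2c_i$. If $c_i>\frac12$, then $2+\ln K\le2c_i(2+\ln K)$ in (21). In both cases,

$$-\ln\hat P_i(y_i)\le(5+2\ln K)c_i+\frac1K\int_0^1\xi_i\,d\tau.$$

Summing over $i$, with (19) and with (22) for each of the $K$ classes, proves the upper bound.

For the lower bound, let $K=3N$. Take a chain of $K$ objects whose classes, from the lowest object upwards, form three increasing runs:

$$2N+1,\ldots,3N,\qquad N+1,\ldots,2N,\qquad1,\ldots,N.$$

For $k=N+1+j$ with $0\le j\le N$, the sequence $I(y\ge k)$ consists of $N$ ones, $j$ zeros, $N-j$ ones and $N$ zeros. Its average is $(2N-j)/K$. Every initial segment has at least this average, because $N/(N+j)\ge(2N-j)/(3N)$. So $\hat p^k$ is the constant $(2N-j)/K$. Each object of the middle run then has $\hat P_i(y_i)=1/K$, and $\Lambda(\hat P)\ge N\ln K$.

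On the other hand, each run extends to an isotonic assignment of classes to the whole chain. The uniform mixture $P$ of these three assignments is a monotone model with $\pi_i\ge\frac13$, so $\Lambda(P)\le3N\ln3$. Finally, $\Lambda(P)>0$ by (18). ■

For other $K\ge3$, the example can be built on $3\lfloor K/3\rfloor$ of the classes. The order $\ln K$ is thus exact, although the constants are not optimized.

## 7 Conclusions

The stochastic decision was known to minimize sums of quantile losses. We showed that it also controls the whole distribution of its losses, relative to every monotone interval function. This gives the exact worst-case ratio, over all codings of the classes, for every nondecreasing convex or concave transformation of the loss (1) that vanishes only at zero. It also gives the best possible common factor for all symmetric norms. For an arbitrary nonnegative loss, the ratio is the value of a linear program in the case of intervals, and it is given by (17) in the case of single classes. The reduction to $K-1$ binary problems costs a worst-case factor of order $\ln K$ in the negative log-likelihood.

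One computation of the stochastic model can therefore serve as a correction of the training data before the final loss function is chosen. These guarantees concern empirical risk only, and the classification of unseen objects requires a separate analysis.

## References

[1] Azar, Y., Epstein, L., Richter, Y., Woeginger, G. J.: All-norm approximation algorithms. Journal of Algorithms **52** (2004) 120–133

[2] Brown, L. G., Lucier, B. J.: Best approximations in $L^1$ are near best in $L^p$, $p<1$. Proceedings of the American Mathematical Society **120** (1994) 97–100

[3] Feigenbaum, I., Sethuraman, J., Ye, C.: Approximately optimal mechanisms for strategyproof facility location: minimizing $L_p$ norm of costs. Mathematics of Operations Research **42** (2017) 434–447

[4] Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., Samorodnitsky, A.: Monotonicity testing over general poset domains. Proceedings of STOC (2002) 474–483

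[5] Fissler, T., Ziegel, J. F.: Higher order elicitability and Osband's principle. Annals of Statistics **44** (2016) 1680–1707

[6] Greco, S., Matarazzo, B., Słowiński, R.: Rough sets theory for multicriteria decision analysis. European Journal of Operational Research **129** (2001) 1–47

[7] Henzi, A., Ziegel, J. F., Gneiting, T.: Isotonic distributional regression. Journal of the Royal Statistical Society B **83** (2021) 963–993

[8] Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V. V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. Journal of the ACM **50** (2003) 795–824

[9] Jordan, A. I., Mühlemann, A., Ziegel, J. F.: Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. Annals of the Institute of Statistical Mathematics **74** (2022) 489–514

[10] Kotłowski, W., Dembczyński, K., Greco, S., Słowiński, R.: Stochastic dominance-based rough set model for ordinal classification. Information Sciences **178** (2008) 4019–4037

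[11] Kotłowski, W., Słowiński, R.: On nonparametric ordinal classification with monotonicity constraints. IEEE Transactions on Knowledge and Data Engineering **25** (2013) 2576–2589

[12] Marshall, A. W., Olkin, I., Arnold, B. C.: Inequalities: Theory of Majorization and Its Applications, 2nd ed. Springer, New York (2011)

[13] Rademaker, M., De Baets, B., De Meyer, H.: Optimal monotone relabelling of partially non-monotone ordinal data. Optimization Methods and Software **27** (2012) 17–31

[14] Robertson, T., Wright, F. T., Dykstra, R. L.: Order Restricted Statistical Inference. John Wiley & Sons (1988)
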